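# On the asymptotics of bias-reduced extreme expectile estimators: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard, Stupfler and Usseglio-Carleve obtained the limit distributions of a bias-reduced, expectile-based estimator of the tail index $\gamma$ and of two bias-reduced extreme expectile estimators. Their proofs rely on Gaussian approximations of tail processes. We prove both of their theorems with the law of large numbers and the central limit theorem for independent and identically distributed variables. The argument evaluates the estimating equation of the sample expectile at an order statistic of deterministic rank. This expresses the distribution function of the tail index estimator through an average of conditionally independent ratios. The setting is theirs: independent data from the Hall–Welsh class, the same conditions on the levels and on the auxiliary estimators, and $\gamma<1/2$, or $\gamma<1$ for the quantile-based extreme expectile estimator. Their moment assumptions on the left tail are weakened to integrability.

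**Keywords:** Bias reduction, Expectiles, Extrapolation, Heavy tails, Mean excess, Order statistics.

## 1 Introduction

For an integrable random variable $Y$ and $\alpha\in(0,1)$, the expectile $\xi_\alpha$ is the unique solution $y$ of

$$\alpha\,\mathbb E(Y-y)_+=(1-\alpha)\,\mathbb E(Y-y)_-, \tag{1}$$

where $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Equation (1) is the first-order condition of the asymmetric least squares problem of Newey and Powell (1987). Levels $\alpha$ close to 1 matter in risk management, where expectiles provide a risk measure that is both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016).

For heavy-tailed data, Daouia et al. (2018, 2020) estimate extreme expectiles by extrapolating from an intermediate level, in the manner of Weissman (1978). The tail index required for this step can itself be estimated from the number of observations above a sample expectile. That estimator is studied by Girard et al. (2022b) in regression and by Davison et al. (2023) for time series. Girard et al. (2022a), hereafter GSU, correct the bias of both the tail index estimator and the extrapolation. Their Theorem 1 shows that the corrected tail index estimator is asymptotically Gaussian and centred. Their Theorem 2 gives the limit distributions of the corrected extreme expectile estimators. Bias reduction for inference is taken further in Daouia et al. (2024b).

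The proof in GSU reduces the problem to the joint fluctuations of a sample expectile and a sample quantile. It then calls on the Gaussian approximation of the tail expectile process and the second-order expansion of high expectiles in Daouia et al. (2020). It also uses the Gaussian approximation of the tail empirical distribution function in de Haan and Ferreira (2006, Theorem 5.1.4). To our knowledge, the other treatments of this tail index estimator likewise start from a limit theorem for the sample expectile.

The contribution of this paper is a proof of both theorems that uses none of these results. An exact equivalence, Equation (9) below, turns the event that at most $m$ observations exceed the sample expectile into an inequality on the mean excess over the $(m+1)$th largest observation. Since $m$ is deterministic, a single univariate central limit theorem then suffices. The rate of convergence of the sample expectile, which was an input of the original proof, becomes a by-product. The left tail enters only through the law of large numbers, so it need only be integrable.

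The ingredients have precedents. Reading the distribution of an M-estimator from the sign of a monotone estimating function is a classical device (Huber, 1964). The passage from an exceedance count to an order statistic already appears in GSU. Locating a sample expectile between consecutive order statistics underlies its exact computation (Daouia et al., 2024a). Averages of ratios of top order statistics are studied by Segers (2001) and Brilhante et al. (2013), and we handle them with the usual conditioning argument (Rényi, 1953). What we add is their combination, which removes the need for any prior asymptotic theory of expectiles.

Section 2 recalls the model and the estimators. Section 3 derives the equivalence and states the theorems. Appendix A contains the proofs, including those of all auxiliary results.

## 2 State of the art on bias-reduced expectile estimation

Let $Y_1,\ldots,Y_n$ be independent copies of $Y$, with order statistics $Y_{1,n}\le\cdots\le Y_{n,n}$ and sample mean $\overline Y_n$. Write $F=1-\overline F$ for the distribution function of $Y$, which need not be continuous, and set

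$$U(t)=\inf\{y: F(y)\ge 1-1/t\}\quad(t>1),\qquad N_n(y)=\sum_{i=1}^n\mathbb 1\{Y_i>y\}.$$

For $\gamma>0$ and $\rho<0$, the second-order condition $\mathcal C_2(\gamma,\rho,A)$ is

$$\forall y>0,\quad \lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(ty)}{U(t)}-y^\gamma\right)=y^\gamma\,\frac{y^\rho-1}{\rho}, \tag{2}$$

where $A$ has constant sign and tends to 0. GSU give this condition both as (2) and in the equivalent form

$$\forall y>0,\quad \lim_{t\to\infty}\frac1{A(1/\overline F(t))}\left(\frac{\overline F(ty)}{\overline F(t)}-y^{-1/\gamma}\right)=y^{-1/\gamma}\,\frac{y^{\rho/\gamma}-1}{\gamma\rho};$$

see de Haan and Ferreira (2006, Theorem 2.3.9). We use only (2). The following assumptions, denoted by $(\mathcal H)$, are common to both of their theorems.

- **Model.** $\mathbb E Y_-<\infty$, and $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1$, $\rho<0$ and $A(t)=b\gamma t^\rho$, $b\ne0$. This is the class of Hall and Welsh (1985).
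- **Level.** The integers $k=k_n$ satisfy $k\to\infty$, $k/n\to0$, $\sqrt k\,A(n/k)\to\lambda_1\in\mathbb R$ and $\sqrt k/U(n/k)\to\lambda_2\in\mathbb R$.
- **Auxiliary estimators.** $\overline\gamma$, $\overline\rho$, $\overline b$ are consistent for $\gamma$, $\rho$, $b$, and $(\overline\rho-\rho)\log n=o_{\mathbb P}(1)$.

We write $\mu=\mathbb EY$, $\theta=\gamma^{-1}-1$, $\overline\theta=\overline\gamma^{-1}-1$ and $\overline A(t)=\overline b\,\overline\gamma\,t^{\overline\rho}$. The statistics below are well defined with probability tending to 1. Their values on the complementary event play no role.

**Intermediate level.** The Least Asymmetrically Weighted Squares (LAWS) estimator $\widehat\xi$ of $\xi_{1-k/n}$ solves (1) at level $1-k/n$ for the empirical distribution. The indirect estimator is $\widetilde\xi=\overline\theta^{\,-\overline\gamma}\,Y_{n-k,n}$. Throughout, $\overline\xi$ stands for either of them. Define $\overline r$ by

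$$1+\overline r=\left(1-\frac{\overline Y_n}{\overline\xi}\right)\frac1{1-2k/n}\left(1+\frac{\overline b\,[N_n(\overline\xi)/n]^{-\overline\rho}}{1-\overline\gamma-\overline\rho}\right)^{-1}. \tag{3}$$

With $\widehat N=N_n(\widehat\xi)$, the uncorrected tail index estimator is $(1+\widehat N/k)^{-1}$, and the bias-reduced one is

$$\widehat\gamma^{\mathrm{E,RB}}_k=\left(1+\frac{\widehat N}{k(1+\overline r)}\right)^{-1}. \tag{4}$$

**Extreme level.** Given $\beta_n\to1$, let $d_n=k/[n(1-\beta_n)]$ and define $\overline r^\star$ by

$$1+\overline r^\star=\left(1-\frac{\overline Y_n}{d_n^{\overline\gamma}\,\overline\xi}\right)\frac1{2\beta_n-1}\left(1+\frac{\overline b\,\overline\theta^{\,-\overline\rho}(1-\beta_n)^{-\overline\rho}}{1-\overline\gamma-\overline\rho}\right)^{-1}. \tag{5}$$

The three correction factors of GSU are

$$1+\overline B_1=1+\frac{d_n^{\overline\rho}-1}{\overline\rho}\,\overline A(n/k),\qquad 1+\overline B_2=\frac1{G\big(\overline r,\overline A(n/k)\big)},\qquad 1+\overline B_3=G\big(\overline r^\star,\overline A(1/(1-\beta_n))\big),$$

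where

$$G(r,a)=(1+r)^{-\overline\gamma}\left(1+\frac{\overline\theta^{\,-\overline\rho}(1+r)^{-\overline\rho}-1}{\overline\rho}\,a\right).$$

The bias-reduced direct and indirect estimators of $\xi_{\beta_n}$ are then

$$\widehat\xi^{\star,\mathrm{RB}}_{\beta_n}=d_n^{\overline\gamma}\,\widehat\xi\,(1+\overline B_1)(1+\overline B_2)(1+\overline B_3),\qquad \widetilde\xi^{\star,\mathrm{RB}}_{\beta_n}=d_n^{\overline\gamma}\,\widetilde\xi\,(1+\overline B_1)(1+\overline B_3). \tag{6}$$

## 3 Asymptotic theory through order statistics

### 3.1 Rationale for the method of proof

Let $n>2k$. Since $x_-=x_+-x$, Equation (1) shows that $\widehat\xi$ is the zero of the strictly decreasing function

$$\psi_n(y)=\left(1-\frac{2k}n\right)\sum_{i=1}^n(Y_i-y)_+-k\,(y-\overline Y_n).$$

For any integer $1\le m<n$ and any real $y$, with or without ties,

$$N_n(y)\le m\iff Y_{n-m,n}\le y. \tag{7}$$

On the event $\{Y_{n-m,n}>0\}$, put

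$$M_m=\frac1m\sum_{i=1}^m\left(\frac{Y_{n-i+1,n}}{Y_{n-m,n}}-1\right),\qquad D_m=\left(1-\frac{2k}n\right)\frac mk\,M_m-1+\frac{\overline Y_n}{Y_{n-m,n}}. \tag{8}$$

Then $\psi_n(Y_{n-m,n})=k\,Y_{n-m,n}\,D_m$. On this event, therefore,

$$\boxed{\ \widehat N\le m\iff Y_{n-m,n}\le\widehat\xi\iff D_m\ge0.\ } \tag{9}$$

The sample expectile does not appear in $D_m$. For $m$ of order $k$, the only fluctuation of $D_m$ at the scale $k^{-1/2}$ comes from $M_m$, which is conditionally an average of independent variables. The limit distribution of $\widehat N$ can thus be read from that of $M_m$. The middle inequality in (9) then places $\widehat\xi$ between two order statistics of nearby ranks, which gives its rate of convergence.

### 3.2 Asymptotic properties of the bias-reduced estimators

Both theorems hold for either choice of $\overline\xi$ in (3) and (5).

**Theorem 1.** *Assume $(\mathcal H)$ and $\gamma<1/2$. Then*

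$$\sqrt k\left(\widehat\gamma^{\mathrm{E,RB}}_k-\gamma\right)\xrightarrow{\mathrm d}\mathcal N\left(0,\frac{\gamma^3(1-\gamma)}{1-2\gamma}\right).$$

This is Theorem 1 of GSU, with $\mathbb EY_-<\infty$ in place of $\mathbb EY_-^{2+\delta}<\infty$. The variance equals $\theta^{-1}\gamma^2(1-\gamma)^2/(1-2\gamma)$, which is that of the mean-of-order-one estimator $M_m/(1+M_m)$ of Brilhante et al. (2013) computed from $m\approx\theta k$ observations.

**Theorem 2.** *Assume $(\mathcal H)$, $d_n\to\infty$, $k^{-1/2}\log d_n\to0$ and $\sqrt k(\overline\gamma-\gamma)\xrightarrow{\mathrm d}\Gamma$.*

*(i) One has* $\displaystyle \frac{\sqrt k}{\log d_n}\left(\frac{\widetilde\xi^{\star,\mathrm{RB}}_{\beta_n}}{\xi_{\beta_n}}-1\right)\xrightarrow{\mathrm d}\Gamma.$

*(ii) If in addition $\gamma<1/2$, then* $\displaystyle \frac{\sqrt k}{\log d_n}\left(\frac{\widehat\xi^{\star,\mathrm{RB}}_{\beta_n}}{\xi_{\beta_n}}-1\right)\xrightarrow{\mathrm d}\Gamma.$

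This is Theorem 2 of GSU, without the assumption $\mathbb EY_-^2<\infty$ in part (ii). Our argument uses independence and the power form of $A$, as both original theorems do. We make no claim about the regression and time series settings mentioned in Section 1.

## References

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54:41–48.

Brilhante, M. F., Gomes, M. I., and Pestana, D. (2013). A simple generalisation of the Hill estimator. *Computational Statistics & Data Analysis*, 57:518–535.

Daouia, A., Girard, S., and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *Journal of the Royal Statistical Society: Series B*, 80:263–292.

Daouia, A., Girard, S., and Stupfler, G. (2020). Tail expectile process and risk assessment. *Bernoulli*, 26:531–556.

Daouia, A., Stupfler, G., and Usseglio-Carleve, A. (2024a). An expectile computation cookbook. *Statistics and Computing*, 34:103.

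Daouia, A., Stupfler, G., and Usseglio-Carleve, A. (2024b). Bias-reduced and variance-corrected asymptotic Gaussian inference about extreme expectiles. *Statistics and Computing*, 34.

Davison, A. C., Padoan, S. A., and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series. *Journal of Business & Economic Statistics*, 41. arXiv:2004.04078.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022a). On automatic bias reduction for extreme expectile estimation. *Statistics and Computing*, 32. Statement numbers refer to the preprint version.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022b). Nonparametric extreme conditional expectile estimation. *Scandinavian Journal of Statistics*, 49:78–115.

Hall, P. and Welsh, A. H. (1985). Adaptive estimates of parameters of regular variation. *Annals of Statistics*, 13:331–341.

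Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231.

Segers, J. (2001). Residual estimators. *Journal of Statistical Planning and Inference*, 98:15–27.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73:812–815.

Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance*, 26:901–918.

## A Mathematical proofs

Assumptions $(\mathcal H)$ are in force throughout. We denote by $Z,Z_1,Z_2,\ldots$ independent standard Pareto variables, so that $\mathbb P(Z>z)=1/z$ for $z\ge1$ and $\mathbb EZ^a=1/(1-a)$ for $a<1$. The first two lemmas are classical, and we prove them to keep the argument self-contained.

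**Lemma 1.** *There is a constant $C>0$ such that, as $t\to\infty$,*

$$U(t)=Ct^\gamma\exp\{A(t)[1/\rho+o(1)]\}. \tag{10}$$

*Consequently, uniformly in $y\ge1$,*

$$\frac{U(ty)}{U(t)}=y^\gamma\left\{1+A(t)\left[\frac{y^\rho-1}\rho+o(1)\right]\right\}. \tag{11}$$

*Proof of Lemma 1.* For large $t$, let $g(t)=\log(t^{-\gamma}U(t))$. By (2), for each $y>0$,

$$g(ty)-g(t)=A(t)[(y^\rho-1)/\rho+o(1)].$$

Apply this with $y=2$ at the points $t,2t,4t,\ldots$ and sum. Since $A(2^jt)=2^{j\rho}A(t)$, the limit $L(t)=\lim_{j\to\infty}g(2^jt)$ is finite and

$$L(t)-g(t)=-A(t)[1/\rho+o(1)].$$

For fixed $t$ and $y$ we have $g(2^jty)-g(2^jt)\to0$, so $L$ is a constant, say $\log C$. This proves (10). To obtain (11), divide (10) at $ty$ by (10) at $t$, and use $A(ty)=y^\rho A(t)$ with $0<y^\rho\le1$. ∎

In particular $Y$ is integrable, so $\overline Y_n\to\mu$ in probability. Introduce

$$x_n=C\left(\frac n{\theta k}\right)^{\gamma},\qquad \kappa=\min(\gamma,-\rho)<1,\qquad \nu_1=\frac{\theta^{-\rho}\lambda_1}{\gamma(1-\gamma-\rho)},\qquad \nu_2=\theta^\gamma\mu\lambda_2,$$

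and $\nu=\nu_1+\nu_2$. By (10) and the conditions on $k$,

$$(k/n)^\kappa=O(k^{-1/2}),\qquad k/n=o(k^{-1/2}),\qquad \sqrt k\;\overline Y_n/x_n\xrightarrow{\mathbb P}\nu_2. \tag{12}$$

**Lemma 2.** *Let $m=m_n$ be deterministic integers with $m/k\to c\in(0,\infty)$. Then*

$$Y_{n-m,n}=x_n\,(\theta k/m)^\gamma\,\big(1+O_{\mathbb P}(k^{-1/2})\big)\qquad\text{and}\qquad\theta M_m\xrightarrow{\mathbb P}1. \tag{13}$$

*If $\gamma<1/2$, then also*

$$\sqrt k\,(\theta M_m-1)\xrightarrow{\mathrm d}\mathcal N\left(\frac{c^{-\rho}\lambda_1}{\gamma(1-\gamma-\rho)},\ \frac1{c(1-2\gamma)}\right). \tag{14}$$

*Proof of Lemma 2.* We may take $Y_i=U(1/V_i)$ with $V_i$ independent and uniform on $(0,1)$. Then $Y_{n-m,n}=U(T)$, where $T=1/V_{m+1,n}$. The Beta variable $V_{m+1,n}$ has mean $(m+1)/(n+1)$ and variance at most $(m+1)/(n+1)^2$. Chebyshev's inequality gives

$$T=(n/m)\big(1+O_{\mathbb P}(k^{-1/2})\big),\qquad\text{hence}\qquad \sqrt k\,A(T)\xrightarrow{\mathbb P}c^{-\rho}\lambda_1.$$

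With (10), this proves the first part of (13).

Given $T$, the variables $V_{1,n},\ldots,V_{m,n}$ are distributed as an ordered uniform sample on $(0,1/T)$. Taking the $Z_i$ independent of $T$ and using (11), we get

$$M_m\overset{\mathrm d}=\frac1m\sum_{i=1}^m\left(\frac{U(TZ_i)}{U(T)}-1\right)=\frac1m\sum_{i=1}^m(Z_i^\gamma-1)+A(T)\left[\frac1m\sum_{i=1}^mZ_i^\gamma\,\frac{Z_i^\rho-1}\rho+o_{\mathbb P}(1)\right].$$

The remainder is $o_{\mathbb P}(1)$ because (11) is uniform in $y\ge1$ and $m^{-1}\sum_{i\le m} Z_i^\gamma=O_{\mathbb P}(1)$. Finally,

$$\theta\,\mathbb E(Z^\gamma-1)=1,\qquad \theta\,\mathbb E\left[Z^\gamma\frac{Z^\rho-1}\rho\right]=\frac1{\gamma(1-\gamma-\rho)},\qquad \theta^2\operatorname{Var}(Z^\gamma)=\frac1{1-2\gamma},$$

the last for $\gamma<1/2$. The law of large numbers and the central limit theorem conclude the proof. ∎

The next result is the core of the argument. Its limit distribution is equivalent, in the present model, to the one in Proposition 1 of GSU.

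**Proposition 1.** *One has $\widehat\xi/x_n\xrightarrow{\mathbb P}1$. If $\gamma<1/2$, then with $\sigma^2=1/[\theta(1-2\gamma)]$,*

$$\sqrt k\left(\frac{\widehat N}{\theta k}-1\right)\xrightarrow{\mathrm d}\mathcal N(-\nu,\sigma^2)\qquad\text{and}\qquad\frac{\widehat\xi}{x_n}=1+O_{\mathbb P}(k^{-1/2}).$$

*Proof of Proposition 1.* Whenever $m/k\to c\in(0,\infty)$, Lemma 2 shows that $\mathbb P(Y_{n-m,n}>0)\to1$, so (9) applies with probability tending to 1.

First take $m=\lfloor ck\rfloor$. By (8) and (13),

$$D_m\xrightarrow{\mathbb P}c/\theta-1\qquad\text{and}\qquad Y_{n-m,n}/x_n\xrightarrow{\mathbb P}(\theta/c)^\gamma.$$

By (9), $\mathbb P(Y_{n-m,n}\le\widehat\xi)$ tends to 1 if $c>\theta$ and to 0 if $c<\theta$. Taking $c$ arbitrarily close to $\theta$ on each side gives $\widehat\xi/x_n\to1$ in probability.

Now let $\gamma<1/2$, fix $z\in\mathbb R$ and take $m=m(z)=\lfloor\theta(k+z\sqrt k)\rfloor$. By (12) and (13),

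$$\left(1-\frac{2k}n\right)\frac m{\theta k}=1+\frac{z+o(1)}{\sqrt k}\qquad\text{and}\qquad\sqrt k\,\frac{\overline Y_n}{Y_{n-m,n}}\xrightarrow{\mathbb P}\nu_2.$$

Inserting this in (8) and using (14) with $c=\theta$, we find

$$\sqrt k\,D_m=z+\sqrt k\,(\theta M_m-1)+\nu_2+o_{\mathbb P}(1)\xrightarrow{\mathrm d}\mathcal N(z+\nu,\sigma^2).$$

Since $\widehat N$ is an integer, (9) yields

$$\mathbb P\left(\sqrt k\Big(\frac{\widehat N}{\theta k}-1\Big)\le z\right)=\mathbb P(\widehat N\le m)=\mathbb P(D_m\ge0)+o(1)\to\Phi\left(\frac{z+\nu}\sigma\right),$$

where $\Phi$ is the standard normal distribution function. This is the announced convergence in distribution.

By (9) again, for $z>0$,

$$\mathbb P\left(Y_{n-m(z),n}\le\widehat\xi<Y_{n-m(-z),n}\right)\to\Phi\left(\frac{\nu+z}\sigma\right)-\Phi\left(\frac{\nu-z}\sigma\right).$$

The limit is arbitrarily close to 1 for large $z$. For each fixed $z$, both order statistics equal $x_n(1+O_{\mathbb P}(k^{-1/2}))$ by (13). The same therefore holds for $\widehat\xi$. ∎

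**Lemma 3.** *For either choice of $\overline\xi$, one has $\overline\xi/x_n\xrightarrow{\mathbb P}1$ and $\sqrt k\,\overline r\xrightarrow{\mathbb P}-\nu$.*

*Proof of Lemma 3.* The first claim follows from Proposition 1 for $\widehat\xi$, and from (13) with $m=k$ for $\widetilde\xi$. By (7) and (13), $\mathbb P(N_n(\overline\xi)\le\lfloor ck\rfloor)$ then tends to 1 if $c>\theta$ and to 0 if $0<c<\theta$. Hence $N_n(\overline\xi)/k\to\theta$ in probability. The assumption on $\overline\rho$ gives $(n/k)^{\overline\rho-\rho}\to1$ in probability, so

$$\sqrt k\;\frac{\overline b\,[N_n(\overline\xi)/n]^{-\overline\rho}}{1-\overline\gamma-\overline\rho}\xrightarrow{\mathbb P}\nu_1.$$

By (12), $\sqrt k\,\overline Y_n/\overline\xi\to\nu_2$ in probability and $k/n=o(k^{-1/2})$. Expanding the three factors in (3) gives the result. ∎

*Proof of Theorem 1.* Let $X_n=\widehat N/[\theta k(1+\overline r)]$. By Proposition 1 and Lemma 3,

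$$\sqrt k\,(X_n-1)=\frac{\sqrt k\,\big(\widehat N/(\theta k)-1\big)-\sqrt k\,\overline r}{1+\overline r}\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2).$$

By (4), $\widehat\gamma_k^{\mathrm{E,RB}}=(1+\theta X_n)^{-1}$. At $x=1$, the map $x\mapsto(1+\theta x)^{-1}$ has value $\gamma$ and derivative $-\theta\gamma^2$. The delta method gives a centred Gaussian limit with variance $\theta^2\gamma^4\sigma^2=\gamma^3(1-\gamma)/(1-2\gamma)$. ∎

Theorem 2 also requires the size of the population expectile. The following bound, a weak form of the expansion in Proposition 1 of Daouia et al. (2020), comes from the same sign argument as (9).

**Lemma 4.** *As $s\downarrow0$, $\ \xi_{1-s}=C(\theta s)^{-\gamma}\,(1+O(s^\kappa))$.*

*Proof of Lemma 4.* For $s<1/2$, Equation (1) shows that $\xi_{1-s}$ is the zero of the strictly decreasing function

$$\psi(y)=(1-2s)\,\mathbb E(Y-y)_+-s\,(y-\mu).$$

By (11), as $t\to\infty$,

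$$\mathbb E(Y-U(t))_+=\int_0^{1/t}\big(U(1/v)-U(t)\big)\,dv=\frac{\mathbb E[U(tZ)-U(t)]}t=\frac{U(t)}{\theta t}\,\big(1+O(t^\rho)\big).$$

Take $t=w/(\theta s)$. Uniformly in $w\in[1/2,2]$,

$$\frac{\psi(U(t))}{s\,U(t)}=\frac{(1-2s)(1+O(s^{-\rho}))}w-1+\frac\mu{U(t)}=\frac1w-1+O(s^\kappa).$$

For a large enough constant $K$ and all small $s$, this is positive at $w=1-Ks^\kappa$ and negative at $w=1+Ks^\kappa$. Thus $\xi_{1-s}$ lies between the two values $U((1\pm Ks^\kappa)/(\theta s))$, and (10) gives the result. ∎

*Proof of Theorem 2.* We work on the event $\{0<\overline\gamma<1,\ \overline\rho<0,\ \overline\xi>0\}$, whose probability tends to 1, and take $n$ large enough that $d_n>1$, that is, $1-\beta_n<k/n$.

We first bound the correction terms. The assumptions on the auxiliary estimators give $\overline A(n/k)=A(n/k)(1+o_{\mathbb P}(1))$. By monotonicity, and by Lemma 3 and (12),

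$$\left|\overline A\Big(\frac1{1-\beta_n}\Big)\right|\le\big|\overline A(n/k)\big|=O_{\mathbb P}(k^{-1/2}),\qquad \frac{|\overline Y_n|}{d_n^{\overline\gamma}\,\overline\xi}\le\frac{|\overline Y_n|}{\overline\xi}=O_{\mathbb P}(k^{-1/2}).$$

Since also $1-\beta_n=o(k^{-1/2})$, Equation (5) gives $\overline r^\star=O_{\mathbb P}(k^{-1/2})$. Lemma 3 gives $\overline r=O_{\mathbb P}(k^{-1/2})$. Moreover $|d_n^{\overline\rho}-1|\le1$, and $G(r,a)=1+O_{\mathbb P}(k^{-1/2})$ whenever $r$ and $a$ are $O_{\mathbb P}(k^{-1/2})$. Therefore

$$\overline B_j=O_{\mathbb P}(k^{-1/2}),\qquad j=1,2,3. \tag{15}$$

Next, Lemma 4 with $s=1-\beta_n$, together with (12), gives

$$\xi_{\beta_n}=d_n^\gamma\,x_n\,\big(1+O(k^{-1/2})\big). \tag{16}$$

By (13) with $m=k$ and the $\sqrt k$-consistency of $\overline\gamma$, we have $\widetilde\xi=x_n(1+O_{\mathbb P}(k^{-1/2}))$. When $\gamma<1/2$, the same holds for $\widehat\xi$ by Proposition 1.

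Let $R_n$ be $\widetilde\xi^{\star,\mathrm{RB}}_{\beta_n}/\xi_{\beta_n}$ in case (i) and $\widehat\xi^{\star,\mathrm{RB}}_{\beta_n}/\xi_{\beta_n}$ in case (ii). Combining the last two estimates with (6), (15) and (16), we obtain in both cases

$$\log R_n=(\overline\gamma-\gamma)\log d_n+O_{\mathbb P}(k^{-1/2}).$$

As $d_n\to\infty$, it follows that $(\sqrt k/\log d_n)\log R_n\xrightarrow{\mathrm d}\Gamma$. Finally, $k^{-1/2}\log d_n\to0$ implies $\log R_n\to0$ in probability, so $R_n-1=(1+o_{\mathbb P}(1))\log R_n$. This proves (i) and (ii). ∎
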